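\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\hyp}[1]{$\mathbf H_{#1}$}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}

\title{Iterative schemes with slowly varying subanalytic nonexpansive
mappings in polyhedral normed spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $C$ be a compact convex subset of a finite dimensional space with a
polyhedral norm, and let $T_{\eps,s}$ be nonexpansive self-mappings of $C$
such that $T_{\eps,s}x$ is continuous and subanalytic in
$(\eps,s,x)\in[0,1]^2\times C$. We prove that the scheme
\[
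  x_{k+1}=T_{\eps,k\eps}\,x_k ,
\]
started at a fixed point of $T_{0,0}$, has a limit at every slow time $s$ as
$\eps\to0$. No common fixed point, spectral gap or continuity of the fixed
point sets is required. It follows that viscosity schemes on $C$ with
continuous, globally subanalytic data converge to a cycle, even when the
viscosity term is only nonexpansive. It also follows that a finite zero-sum
stochastic game has an asymptotic value when its payoffs and transitions are
continuous subanalytic functions of the elapsed fraction of the horizon. This
extends the theorem of Bewley and Kohlberg to nonstationary games. The main
theorem fails for the Euclidean norm, and for data that are only $C^\infty$.
\end{abstract}

\section{Introduction and preliminaries}

Let $X$ be $\R^d$ with a norm $\norm{\cdot}$, and let $C\subset X$ be
nonempty, compact and convex. A mapping $T:C\to C$ is \emph{nonexpansive} if
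it is $1$-Lipschitz, and $\Fix(T)$ is its fixed point set. The norm is
\emph{polyhedral} if
\begin{equation}\label{poly}
  \norm{x}=\max_{1\le i\le\nu}\pi_i(x)
\end{equation}
for finitely many linear forms $\pi_i$. The main examples are the $\ell^1$
norm and the sup norm, for which the operators of dynamic programming and of
zero-sum games are nonexpansive.

Let $T$ be nonexpansive and $A=I-T$. For $x\in C$ and $\lambda>0$, the
\emph{resolvent} $J_\lambda x$ is the unique $z\in C$ with $z+\lambda Az=x$,
that is, the fixed point of the contraction $(x+\lambda T)/(1+\lambda)$. The
triangle inequality gives
\begin{equation}\label{accr}
  \norm{z-z'}\le\norm{z-z'+\lambda(Az-Az')}\qquad(z,z'\in C).
\end{equation}
Hence $J_\lambda$ is nonexpansive and
\begin{equation}\label{res}
  \norm{J_\lambda x-x}\le\lambda\norm{Ax},\qquad
  \norm{J_\mu x-J_\lambda x}\le|1-\mu/\lambda|\,\norm{J_\lambda x-x}.
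\end{equation}
The second inequality shows that
\begin{equation}\label{mono}
  \lambda\mapsto\norm{J_\lambda x-x}/\lambda\quad\text{is nonincreasing.}
\end{equation}
When $Q_T=\lim_{\lambda\to\infty}J_\lambda$ exists, it is a nonexpansive
retraction onto $\Fix(T)$. For a contraction $f$ of $C$ we then write
$\mathbf Q_T(f)$ for the fixed point of $Q_T\circ f$.

After the work of Halpern \cite{halpern}, Moudafi \cite{moudafi} and Xu
\cite{xu} on a single mapping, Chancelier \cite{chancelier} gave a general
convergence theorem for
\begin{equation}\label{visc}
  x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nx_n
\end{equation}
in several classes of smooth Banach spaces. In its applications the $T_n$
have a common fixed point, their variation over a fixed number of steps is
summable or $o(\alpha_n)$, and their cluster mappings have the same fixed
point set. These conditions keep the target of the scheme at rest. We ask what
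happens when the target moves, that is, when the mappings change little at
each step but by a fixed amount in total. This leads to the scheme
\begin{equation}\label{scheme}
  x^\eps_{k+1}=T_{\eps,k\eps}\,x^\eps_k,\qquad \eps\to0 .
\end{equation}
The dependence on $\eps$ allows viscosity terms of several different orders.

For linear mappings this is the subject of adiabatic theorems
\cite{kato,ae,schmid}. The version for contraction semigroups on Banach spaces
\cite[Theorem 11]{afgg} needs no spectral gap, but assumes that the
projections on the stationary states agree almost everywhere with a $C^1$
family. Nonlinear versions exist for particular structures, such as
projections on moving convex sets \cite{moreau}, Schr\"odinger equations
\cite{fj} and gradient flows \cite{ars}, all in Hilbert space. In the sup norm
the basic result is the theorem of Bewley and Kohlberg \cite{bk} that a finite
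stochastic game has an asymptotic value. It has been extended to other
nonexpansive operators \cite{neyman}, to definable games \cite{bgv} and to
varying weights on the stages \cite{vigeral,ziliotto}. These works keep the
transitions fixed. In games with vanishing stage duration \cite{sorin}, the
probability of changing state is of the order of the length of a stage.

We prove that \eqref{scheme}, started at a fixed point of $T_{0,0}$, converges
at every slow time when the norm is polyhedral and the family is continuous
and subanalytic. The fixed point sets may move, jump and change dimension. We
know of no earlier theorem of this kind, or of its consequence for games. The
result is finite dimensional, so it does not contain the theorem of
\cite{chancelier}.

We call a set or a mapping \emph{tame} if it is globally subanalytic. This
class contains the semialgebraic sets and the bounded subanalytic sets. We use
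the following facts. See \cite{dm} for the general theory, and \cite{par,lr}
for the preparation theorem \eqref{prep}.

\begin{enumerate}
\item[(T1)] A set defined by a first order formula from tame data is tame. A
tame family of nonempty sets has a tame selection. A tame mapping on an open
set is $C^1$ outside a relatively closed tame set of measure zero.
\item[(T2)] A tame function of $\eps>0$ either vanishes for small $\eps$ or is
equivalent to $c\,\eps^a$ as $\eps\to0$, with $c\ne0$ and $a\in\mathbb Q$.
\item[(T3)] Let $g(a,t)$ be a tame real function of a parameter $a$ and of
$t\in\R$. Over each part of a finite tame partition of the parameter space,
the domain of $g(a,\cdot)$ splits into a fixed number of points and open
intervals, which depend tamely on $a$. On each interval $g(a,\cdot)$ is $C^1$
and monotone, and either vanishes identically or satisfies
\begin{equation}\label{prep}
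  \tfrac12c(a)|t-\theta(a)|^q\le|g(a,t)|\le2c(a)|t-\theta(a)|^q .
\end{equation}
Here $q\in\mathbb Q$ is constant, $c>0$ and $\theta$ are tame, and the
\emph{centre} $\theta(a)$ lies outside the interval.
\item[(T4)] Consequently, for a tame family of curves $g(a,\cdot)$ there is a
constant $K$ such that $\Var g(a,\cdot)\le K\sup\norm{g(a,\cdot)}$ on every
interval, where $\Var$ denotes total variation.
\end{enumerate}

We also use two published theorems.

\begin{enumerate}
\item[(FS)] (Fefferman and Shvartsman \cite{fs}.) Let $F$ assign a nonempty
compact convex subset of Euclidean $\R^d$ to each point of a metric space. If
the restriction of $F$ to every set of at most $2^{d+1}$ points has a
$\lambda$-Lipschitz selection, then $F$ has a $\gamma_d\lambda$-Lipschitz
selection, where $\gamma_d$ depends only on $d$.
\item[(P)] (Weller, Nussbaum, Sine and others; see \cite[Chapter 4]{ln}.) For
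each polyhedral norm there is an integer $N$ such that $T^{Nk}x$ converges as
$k\to\infty$, for every nonexpansive self-mapping $T$ of a compact set and
every point $x$ of that set.
\end{enumerate}

The proof has three ingredients. Tameness provides a Lipschitz change of
variables which almost freezes the mappings, away from finitely many singular
times (Lemma \ref{field}). A polyhedral norm then forces the speed of the
associated flow to decay like the inverse of the distance to these times
(Lemmas \ref{curve} and \ref{speed}). Finally, only finitely many time scales
matter near each singular time (Lemma \ref{scales}), and they can be crossed
one after another. Throughout, we compare orbits with curves of resolvents of
bounded variation, an idea taken from \cite{neyman,bgv}. Section
\ref{mainsec} contains the main theorem, its corollaries and the examples. The
lemmas are proved in Section \ref{lemsec}.

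\section{Main theorem}\label{mainsec}

We use three hypotheses.

\medskip
\hyp1: The mapping $(\eps,s,x)\mapsto T_{\eps,s}x$ is continuous from
$[0,1]^2\times C$ to $C$, and each $T_{\eps,s}$ is nonexpansive.

\hyp2: This mapping is tame.

\hyp3: The norm is polyhedral.
\medskip

Put $T_{\eps,s}=T_{\eps,0}$ for $s<0$ and $T_{\eps,s}=T_{\eps,1}$ for $s>1$.
The variable $t=s/\eps$ counts steps. Let
$A_\eps(t,x)=x-T_{\eps,\eps t}x$, and let $J_\eps(t,\lambda)$ be the
corresponding resolvent. An \emph{orbit} is a function
$x^\eps(t)=x^\eps_{\lceil t\rceil}$, where $\{x^\eps_k\}$ satisfies
\eqref{scheme}. A \emph{trajectory} is a solution in $C$ of
\[
  \dot y(t)=-A_\eps(t,y(t)).
\]
A unique forward trajectory starts from each point of $C$ at each time $t_0$,
as one sees by iterating
$y(t)=e^{t_0-t}y(t_0)+\int_{t_0}^te^{r-t}T_{\eps,\eps r}y(r)\,dr$.
The letter $K$ denotes constants independent of $\eps$, which may change from
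line to line.

Under \hyp1 and \hyp2, the \emph{limit resolvent}
\begin{equation}\label{limres}
  R_0(s,h)x=\lim_{\eps\to0}J_\eps(s/\eps,h/\eps)x\qquad(h>0)
\end{equation}
exists by (T2). Given any family of mappings $R(\tau,h)$, an
\emph{$R$-curve} on an interval is a locally Lipschitz function $u$ with
values in $C$ such that
\begin{equation}\label{curveeq}
  u(\tau+h)=R(\tau+h,h)u(\tau)+o(h)\qquad(h\downarrow0)
\end{equation}
at every point $\tau$ other than the right end of the interval.

\begin{thm}\label{main}
Assume \hyp1, \hyp2 and \hyp3. Let $\{x^\eps_k\}$ be given by \eqref{scheme}
with $x^\eps_0=x_0\in\Fix(T_{0,0})$. Then
\[
  u(s)=\lim_{\eps\to0}x^\eps_{\lceil s/\eps\rceil}
\]
exists for every $s\in[0,1]$ and belongs to $\Fix(T_{0,s})$. There is a finite
set $\Sigma$, independent of $x_0$, such that on each component of
$(0,1)\setminus\Sigma$ the convergence is locally uniform and $u$ is an
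$R_0$-curve.
\end{thm}

The proof needs some notation. Lemma \ref{field} provides finite sets
$S_\eps\ni0$ of singular times, which depend tamely on $\eps$. For small
$\eps$ their elements are finitely many tame functions $\sigma(\eps)$. We let
$\Sigma$ be the set of those limits $\lim_{\eps\to0}\eps\sigma(\eps)$ that lie
in $[0,1]$, and we put $\ell_\eps(t)=\dist(t,S_\eps)$.

A \emph{frame} consists of a sequence $\eps_j\to0$, changes of time
$t=t_j(\tau)=\sigma_j+r_j\tau$ with $r_j\to\infty$, and an open interval $I$,
such that for all $\tau\in I$, $h>0$ and $x\in C$,
\[
  \liminf_j\frac{\ell_{\eps_j}(t_j(\tau))}{r_j}>0
  \quad\text{and}\quad
  R(\tau,h)x=\lim_jJ_{\eps_j}(t_j(\tau),r_jh)x\ \text{ exists.}
\]
We call $R$ the limit of the frame.

\begin{proof}[Proof of Theorem \ref{main}]
Let $y^\eps$ be the trajectory with $y^\eps(0)=x_0$. Fix $s\in(0,1]$ and add
the point $s/\eps$ to $S_\eps$, as Lemma \ref{field} allows. By Lemma
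\ref{speed},
\begin{equation}\label{speedeq}
  \norm{\dot y^\eps(t)}\le K/\ell_\eps(t).
\end{equation}
For a time $t=t(\eps)$, let $\Delta(t)$ be the diameter of the set formed by
all cluster points of $x^\eps(t)$ and of $y^\eps(t)$ as $\eps\to0$. We have
$\Delta(0)=0$, and we shall prove that $\Delta(s/\eps)=0$.

The distance between two consecutive points $\sigma<\sigma'$ of
$S_\eps\cap[0,s/\eps]$ either stays bounded or tends to infinity. In the
second case we call $(\sigma,\sigma')$ a gap. Lemma \ref{scales} attaches
scales $1=\rho_0,\dots,\rho_m=\sigma'-\sigma$ to each end of a gap. Fix a
large number $M$. For small $\eps$, the interval $[0,s/\eps]$ is cut into
pieces of three kinds.
\begin{itemize}
\item A \emph{plateau} is the set of times of a gap whose distance $r$ to a
given end satisfies $M\rho_{i-1}\le r\le\rho_i/M$, for a given $i$.
\item A \emph{window} separates two consecutive plateaus of the same gap.
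\item The remaining intervals are \emph{junctions}. Each contains a point of
$S_\eps$ and has bounded length as $\eps\to0$.
\end{itemize}
The number of pieces does not depend on $M$. We show that each piece
$[t_-,t_+]$ satisfies
\begin{equation}\label{cross}
  \Delta(t_+)\le2\Delta(t_-)+\eta(M),
\end{equation}
where $\eta(M)$ denotes any quantity that tends to zero as $M\to\infty$.

\smallskip
\emph{Windows.} A window has one of the forms
\[
  \sigma+\rho_i[1/M,M],\qquad
  \sigma+\rho_m[1/M,1-1/M],\qquad
  \sigma'+\rho_i[-M,-1/M],
\]
with $0<i<m$. Use the change of time displayed here, with $I=(0,\infty)$,
$(0,1)$ or $(-\infty,0)$ respectively, and let $[\tau_-,\tau_+]$ be the window
in the new time. The rescaled resolvents converge as $\eps\to0$ by (T2). So
every sequence $\eps_j\to0$ gives a frame, and all these frames have the same
limit $R$. By \eqref{speedeq} and Lemma \ref{frames}(iii), $y^\eps$ converges
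along some sequence to an $R$-curve $v$. Every cluster point at $t_-$ is
within $\Delta(t_-)$ of $v(\tau_-)$. By Lemma \ref{frames}(i), applied along
an arbitrary sequence, every cluster point at $t_+$ is within $\Delta(t_-)$ of
$v(\tau_+)$. This gives \eqref{cross}.

\smallskip
\emph{Plateaus.} Let $G_i$ be as in Lemma \ref{scales} and let
$Z=\Fix(G_i(1))$, which is nonempty by Brouwer's theorem. We claim that
\begin{equation}\label{nearZ}
  \limsup_{\eps\to0}\dist(y^\eps(t_-),Z)\le\eta(M).
\end{equation}
Otherwise there are $M_j\to\infty$ and $\eps_j\to0$ along which this distance
stays away from zero. Let $r_j$ be the value of $r$ at $t_-$. We may take
$\eps_j$ so small that $r_j/\rho_{i-1}$ and $\rho_i/r_j$ both tend to
infinity. According to the end of the gap, use $t=\sigma+r_j\tau$ on
$(0,\infty)$ or $t=\sigma'+r_j\tau$ on $(-\infty,0)$. By Lemma \ref{scales}
this is a frame with limit $R(\tau,h)=G_i(h/|\tau|)$. By \eqref{speedeq} and
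Lemma \ref{frames}(iii), a subsequence of $y^{\eps_j}$ converges to an
$R$-curve. By Lemma \ref{liouville} this curve is a constant in $Z$, a
contradiction.

By \eqref{nearZ} there is $q\in Z$ within $\Delta(t_-)+\eta(M)$ of all cluster
points at $t_-$. On the plateau put $z(t)=J_\eps(t,r)q$, so that
$A_\eps(t,z)=(q-z)/r$. Lemma \ref{scales} gives
\[
  \norm{z-q}\le K\big((\rho_{i-1}/r)^\gamma+(r/\rho_i)^\gamma\big)
  \le2KM^{-\gamma}.
\]
The integral and the supremum of $\norm{A_\eps(t,z)}$ over the plateau are
therefore $O(M^{-\gamma})$, uniformly in $\eps$ and $q$. So is
$\int\norm{\dot z}$, by (T4) applied to $z-q$. By Lemma \ref{shadow}, the
distances of $x^\eps$ and $y^\eps$ to $q$ grow by at most $O(M^{-\gamma})$ on
the plateau. This gives \eqref{cross}.

\smallskip
\emph{Junctions.} On a junction, $\eps t$ tends uniformly to a number $s_*$
independent of $M$. If $t_-=0$, let $q=x_0$. Otherwise $\ell_\eps(t_-)=M$, and
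by \eqref{speedeq} and \hyp1 each cluster point $p$ of $y^\eps(t_-)$ satisfies
$\norm{p-T_{0,s_*}p}\le K/M$. By compactness, $p$ is within $\eta(M)$ of some
$q\in\Fix(T_{0,s_*})$. In both cases $A_\eps(t,q)\to0$ uniformly on the
junction, whose length is bounded. Lemma \ref{shadow} with $z\equiv q$ shows
that all cluster points at $t_+$ are within $\Delta(t_-)+\eta(M)$ of $q$. This
gives \eqref{cross}.

\smallskip
Apply \eqref{cross} to the pieces in order and let $M\to\infty$. We obtain
$\Delta(s/\eps)=0$, so $x^\eps(s/\eps)$ and $y^\eps(s/\eps)$ have a common
limit $u(s)$. The last piece is a junction with $s_*=s$, which shows that
$u(s)\in\Fix(T_{0,s})$.

Return now to the original sets $S_\eps$. On each component of
$(0,1)\setminus\Sigma$, the change of time $t=\tau/\eps$ gives frames with
limit $R_0$. The last assertions follow from \eqref{speedeq} and Lemma
\ref{frames}.
\end{proof}

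Other starting points can produce periodic oscillations. In the next two
corollaries, $N$ is the integer given by (P), which depends only on the norm.

\begin{cor}\label{anystart}
Assume \hyp1, \hyp2 and \hyp3. For every $x_0\in C$ and $s\in(0,1]$, the
iterate $x^\eps_{N\lceil s/(N\eps)\rceil}$ converges as $\eps\to0$ to a fixed
point of $T_{0,s}^N$.
\end{cor}

\begin{proof}
The family $T'_{N\eps,s}=T_{\eps,s+(N-1)\eps}\cdots T_{\eps,s}$ satisfies
\hyp1 and \hyp2, and generates $\{x^\eps_{Nk}\}$. Theorem \ref{main} applies
to its orbit started at $p=\lim_kT_{0,0}^{Nk}x_0$. For fixed $k$, the distance
after $k$ steps between the orbits of $x_0$ and $p$ tends to
$\norm{T_{0,0}^{Nk}x_0-p}$ as $\eps\to0$, and it cannot increase later. Let
$k\to\infty$.
\end{proof}

Theorem \ref{main} also gives the behaviour of a single infinite sequence.

\begin{cor}\label{infinite}
Assume \hyp3. Let $(t,x)\mapsto T_tx$ be continuous and tame from
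$[1,\infty)\times C$ to $C$, with each $T_t$ nonexpansive. Then every sequence
$x_{n+1}=T_nx_n$ converges along each residue class modulo $N$. The limits
form a periodic orbit of $T_\infty=\lim_{t\to\infty}T_t$.
\end{cor}

\begin{proof}
The limit $T_\infty$ exists by (T2) and is uniform by equicontinuity. It is
enough to prove that $\{x_{Nn}\}$ converges. Replacing $T_t$ by
$T_{Nt+N-1}\cdots T_{Nt}$, we may assume that the powers of $T_\infty$
converge, necessarily uniformly, and we must prove that $\{x_n\}$ converges.
For fixed $k$ we have $x_{n+k}-T_\infty^kx_n\to0$. Hence
$\dist(x_n,\Fix(T_\infty))\to0$, and some subsequence $x_{m_j}$ tends to a
point $p\in\Fix(T_\infty)$.

Let $J(t,\lambda)$ be the resolvent of $T_t$ and
$G(h)=\lim_{t\to\infty}J(t,ht)$. The family
$\widetilde T_{\eps,s}=T_{\eps^{-1/2}+s/\eps}$, with
$\widetilde T_{0,s}=T_\infty$, satisfies \hyp1 and \hyp2. By \eqref{res}, its
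limit resolvent is $G(h/s)$ for $s>0$. Apply Theorem \ref{main} with starting
point $p$. By Lemma \ref{liouville}, for small $s>0$ the limit $u(s)$ is a
point $q$ with $G(1)q=q$. For $\eps=m_j^{-2}$ we have
$\widetilde T_{\eps,k\eps}=T_{m_j+k}$, so $q$ is a cluster point of $\{x_n\}$.

By (T2), the curve $z(t)=J(t,t)q$ satisfies $\norm{z(t)-q}=O(t^{-\gamma})$ for
some $\gamma>0$. It is $C^1$ for large $t$, and $z-T_tz=(q-z)/t$. Lemma
\ref{shadow} and (T4) give $\norm{x_n-q}\le\norm{x_m-q}+O(m^{-\gamma})$ for
all $n\ge m$. Thus $x_n\to q$.
\end{proof}

The polyhedral norm is needed only to cross the singular times. Between them
we have the following statement.

\begin{thm}\label{anynorm}
Assume \hyp1 and \hyp2, with an arbitrary norm, and let
$[s_0,s_1]\subset(0,1)\setminus\Sigma$. Let $p\in C$ satisfy
$\norm{R_0(s_0,h)p-p}=O(h)$ as $h\downarrow0$. There is a unique $R_0$-curve
$u$ on $[s_0,s_1]$ with $u(s_0)=p$. If orbits $x^\eps$ satisfy
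$x^\eps(s_0/\eps)\to p$, then $x^\eps(s/\eps)\to u(s)$ uniformly on
$[s_0,s_1]$.
\end{thm}

\begin{proof}
If $h_\eps\to0$ slowly enough, then $p_\eps=J_\eps(s_0/\eps,h_\eps/\eps)p$
satisfies $\norm{p_\eps-p}=O(h_\eps)$. Hence
$\norm{A_\eps(s_0/\eps,p_\eps)}=O(\eps)$. On $[s_0/\eps,s_1/\eps]$ the function
$\eps\ell_\eps$ is bounded below by a positive constant for small $\eps$. A
bounded number of applications of Lemma \ref{speed}(i) shows that the
trajectory from $p_\eps$ has speed $O(\eps)$ there. Parts (iii), (ii) and (i)
of Lemma \ref{frames} now give existence, uniqueness and convergence.
\end{proof}

\subsection{Example 1}

Let $T_s$ satisfy \hyp1 and \hyp2 and be independent of $\eps$. Then
$R_0(s,h)=Q_{T_s}$, and \eqref{curveeq} reads
\[
  u(s+h)=Q_{T_{s+h}}u(s)+o(h).
\]
For linear mappings this is Kato's transport equation $\dot u=\dot Qu$. For
the Euclidean norm, $Q_{T_s}$ is the metric projection and the equation
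describes Moreau's sweeping process.

Now let $f:C\to C$ be tame and nonexpansive, and consider
\[
  x_{k+1}=\eps f(x_k)+(1-\eps)T_{k\eps}x_k .
\]
This is \eqref{visc} in a regime where the mappings may vary as fast as the
viscosity term acts. The point $z=J_\eps(s/\eps,h/\eps)x$ solves
\[
  z+\frac{h(1-\eps)}{\eps(1+h)}(z-T_sz)=\frac{x+hf(z)}{1+h},
\]
so that
\[
  R_0(s,h)x=\mathbf Q_{T_s}\Big(\frac{x+hf}{1+h}\Big).
\]
Thus the mapping $\mathbf Q$, which gives the limit in \cite{chancelier},
gives here the infinitesimal step of the limit curve. Theorem \ref{main}
applies for polyhedral norms. For any norm, every $p\in\Fix(T_{s_0})$
satisfies the hypothesis of Theorem \ref{anynorm}, by \eqref{res}.

Corollary \ref{infinite} applies to \eqref{visc} itself when the norm is
polyhedral, $f$ is tame and nonexpansive, and $\alpha_n\in[0,1]$ and $T_n$ are
the values at the integers of continuous tame families, the latter made of
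nonexpansive self-mappings of $C$. If the limit of the mappings
$\alpha_nf+(1-\alpha_n)T_n$ has no periodic points other than fixed points,
the whole sequence converges. The corollary covers the nested scheme of
\cite[Example 5]{chancelier} with tame mappings and coefficients, whatever the
relative sizes of the coefficients.

\subsection{Example 2}

Consider a zero-sum stochastic game with states $\{1,\dots,d\}$ and finite
action sets. At date $s\in[0,1]$ and in state $\omega$, the actions $(i,j)$
give the payoff $g_s(\omega,i,j)$, and the next state has law
$P_s(\cdot\mid\omega,i,j)$. In the game with $n$ stages, stage $m$ is played
with the data of date $m/n$. The players observe the past and the current
state, and the total payoff is the expected average of the stage payoffs. Let
$v_n\in\R^d$ be the value, as a function of the initial state.

\begin{thm}\label{games}
If $g_s$ and $P_s$ are continuous subanalytic functions of $s\in[0,1]$, then
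$\{v_n\}$ converges.
\end{thm}

No ergodicity is assumed, and transition probabilities may vanish at some
dates and not at others. Constant data give the theorem of \cite{bk}.
Piecewise linear interpolations between finitely many games are allowed, and so
are data that are analytic on $[0,1]$.

\begin{proof}
Use the sup norm. Let $b>0$ bound $|g_s|$, let $C=[-b,b]^d$, and let $\Pi$ be
the coordinatewise truncation onto $C$. Put $T_{\eps,s}=\Pi\circ\Psi_{\eps,s}$,
where
\[
  (\Psi_{\eps,s}x)(\omega)=\val_{i,j}\Big[\eps g_{1-s}(\omega,i,j)
  +\sum_{\omega'}P_{1-s}(\omega'\mid\omega,i,j)\,x(\omega')\Big].
\]
The value of a matrix game is a semialgebraic function of the entries and is
$1$-Lipschitz in the sup norm. So \hyp1 and \hyp2 hold, and $T_{0,0}0=0$. For
$\eps=1/n$ and $x_0=0$ we have $\norm{x_k}\le kb/n$, so the truncation has no
effect during the first $n$ steps. By Shapley's recursion \cite{shapley},
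$x_n=v_n$. Apply Theorem \ref{main} with $s=1$.
\end{proof}

\subsection{Example 3}

We show that \hyp3 and \hyp2 cannot be omitted from Theorem \ref{main}, and
that jumps do occur.

Let $C$ be the Euclidean unit disc in $\mathbb C$ and $T_sx=e^{is}x$. Then
\hyp1 and \hyp2 hold and $x_0=1$ is fixed by $T_0$. For $\eps=1/n$ we get
$x_n=e^{i(n-1)/2}$, which diverges.

Next, consider a Markov chain on $\{*,0,1\}$ in which $0$ and $1$ are
absorbing. At date $s>0$ it leaves $*$ with probability $e^{-1/s}$, and when
it does so it goes to $1$ with probability $\sin^2(\log s)$. With $P_0=I$, the
matrices $P_s$ are $C^\infty$ on $[0,1]$. Fix $\delta\in(0,1)$. With $n$
stages, the probability of leaving $*$ before the date $(1-\delta)/\log n$ is
at most $n^{1-1/(1-\delta)}$, which tends to zero. The sum of the exit
probabilities between the dates $(1+\delta)/\log n$ and $(1+2\delta)/\log n$
tends to infinity. So the exit date is $(1+o(1))/\log n$ in probability, and
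the chain ends in state $1$ with probability
\[
  \sin^2(\log\log n)+o(1),
\]
which diverges. This probability is $x_n(*)$ for $T_s=P_{1-s}$ on $[0,1]^3$,
when $x_0$ is the indicator of state $1$, a fixed point of $T_0$. If the
payoff is this indicator, $v_n(*)$ has the same asymptotics. Thus Theorems
\ref{main} and \ref{games} both fail for $C^\infty$ data.

Finally, let $C=[0,1]$, $x_0=1$ and
$T_{\eps,s}x=\big(1-(\sqrt\eps-|s-\frac12|)_+\big)x$. Theorem \ref{main}
applies, with $u(s)=1$ for $s<\frac12$ and $u(s)=e^{-1}$ for $s>\frac12$. Since
every $T_{0,s}$ is the identity, the jumps of $u$ cannot be read from the
mappings $T_{0,s}$.

\section{A collection of lemmas}\label{lemsec}

We assume \hyp1 and \hyp2 throughout, and \hyp3 only where it is stated. The
first lemma compares orbits and trajectories with approximate trajectories.

\begin{lem}\label{shadow}
Let $z:[t,t']\to C$ be absolutely continuous and $a(r)=A_\eps(r,z(r))$. Every
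orbit or trajectory $\xi$ satisfies
\[
  \norm{\xi(t')-z(t')}\le\norm{\xi(t)-z(t)}+\int_t^{t'}\norm{\dot z+a}
  +\Var a+3\sup\norm a .
\]
For a trajectory the last two terms can be omitted. If $z$ ranges over a tame
family, their sum is at most $K\sup\norm a$.
\end{lem}

\begin{proof}
For a trajectory, $w=\xi-z$ satisfies
$\dot w+w=T_{\eps,\eps r}\xi-T_{\eps,\eps r}z-(\dot z+a)$. So the derivative
of $e^r\norm w$ is at most $e^r(\norm w+\norm{\dot z+a})$ almost everywhere,
and that of $\norm w$ is at most $\norm{\dot z+a}$.

For an orbit, let $k\in[t,t')$ be an integer and $k^+=\min(k+1,t')$. Then
\[
  \norm{x_{k+1}-z(k^+)}\le\norm{x_k-z(k)}+\norm{z(k^+)-z(k)+a(k)}.
\]
The last term exceeds $\int_k^{k^+}\norm{\dot z+a}$ by at most the variation
of $a$ on $[k,k+1]$ if $k^+=k+1$, and by at most $2\sup\norm a$ otherwise.
Between $t$ and $\min(\lceil t\rceil,t')$, the curve $z$ moves by at most the
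integral of $\norm{\dot z+a}$ plus $\sup\norm a$. Add these inequalities. The
final assertion is (T4).
\end{proof}

The next lemma says that a tame function seldom has a large logarithmic
derivative.

\begin{lem}\label{weak}
Let $g(a,t)$ be a tame real function. There is $K$ such that, for all $a$ and
all $M>0$, the set of $t$ where $\partial_tg$ exists and
$|\partial_tg|>M|g|$ has measure at most $K/M$.
\end{lem}

\begin{proof}
Up to finitely many points, this set is the union of a bounded number of open
intervals on which $g$ is $C^1$, monotone and satisfies \eqref{prep}. Take a
subinterval of length $l$ of one of them. Across its middle third, $\log|g|$
changes by at least $Ml/3$, while $|t-\theta(a)|$ changes by a factor of at
most $2$. Hence $Ml/3\le|q|\log2+\log4$.
\end{proof}

We now construct the change of variables. Vector fields of this kind belong to
the theory of Lipschitz stratifications of Mostowski and Parusi\'nski
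\cite{par}. We give a direct proof of the uniform version that we need.
Selecting a worst case along a tame curve is a device borrowed from Kurdyka
\cite{kurdyka}.

\begin{lem}\label{field}
There are finite sets $S_\eps\ni0$, depending tamely on $\eps\in(0,1]$, and
constants $c\in(0,\frac12)$ and $K$, with the following property. Let
$t_0\notin S_\eps$, $\ell=\ell_\eps(t_0)$ and
$\hat A(\tau,x)=\ell A_\eps(t_0+\ell\tau,x)$. There is a field
$V:[-c,c]\times C\to X$, bounded by $K$ and $K$-Lipschitz in $(\tau,x)$, whose
flow $\phi_{\tau',\tau}$ maps $C$ into $C$ and satisfies
\begin{equation}\label{frozen}
  \norm{\hat A(\tau',\phi_{\tau',\tau}x)-\hat A(\tau,x)}
  \le K|\tau'-\tau|\,\norm{\hat A(\tau,x)}
\end{equation}
for all $\tau,\tau'\in[-c,c]$ and $x\in C$. The property persists if finitely
many points are added to $S_\eps$.
\end{lem}

\begin{proof}
Let $|\cdot|$ be the Euclidean norm and $P$ the Euclidean projection on $C$.
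Let $U=\{|x|<\varrho\}$ contain all points within Euclidean distance $2$ of
$C$. Let $g^1,\dots,g^{d+1}$ be the coordinates of $A_\eps(t,Px)$ and the
function $|x-Px|$. These functions are tame, continuous and bounded on
$\R\times U$, and uniformly Lipschitz in $x$. The set $\Omega_\eps$ of points
near which they are all $C^1$ is open, has full measure in $\R\times U$, and
depends tamely on $\eps$.

\smallskip
\emph{Step 1: finite configurations.} A configuration is a list of $2^{d+1}$
points $p_i=(t_i,x_i)$ of $\Omega_\eps$, not necessarily distinct. Call it
\emph{$M$-movable} if there are vectors $\zeta_i=(\beta_i,\xi_i)\in\R\times X$
with $\beta_1=1$ such that, for all $i,j,l$,
\begin{gather*}
  |\beta_i-\beta_j|\le M|t_i-t_j|,\qquad|\xi_i-\xi_j|\le M|x_i-x_j|,\\
  |\xi_i|\le M,\qquad|dg^l(p_i)\zeta_i|\le M|g^l(p_i)|.
\end{gather*}
Let $E(\eps,M)$ be the set of $t$ such that some configuration with $t_1=t$ is
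not $M$-movable. These sets form a tame family, decreasing in $M$. By (T1) we
can select such a configuration $p_i(\eps,M,t)$ tamely.

Apply Lemma \ref{weak}, with parameter $(\eps,M)$ and threshold $M$, to
$t_i-t_j$, to the coordinates of $x_i-x_j$ and to $g^l(p_i)$. Apply it with
threshold $M/\varrho$ to the coordinates of $x_i$. For $t\in E(\eps,M)$
outside a set of measure at most $K_0/M$, the vectors $\zeta_i=\partial_tp_i$
exist and satisfy all the conditions above. Since the selected configurations
are not movable, $E(\eps,M)$ has measure at most $K_0/M$. We may assume
$K_0\ge1$.

Put $\kappa_\eps(t)=\sup\{M:t\in E(\eps,M)\}$, with $\sup\emptyset=0$. This
function is infinite only on a tame null set, hence on a finite set. By (T3)
there are finite sets $S_\eps\ni0$, tame in $\eps$, such that $\kappa_\eps$ is
finite and monotone on each component of $\R\setminus S_\eps$. If
$t\notin S_\eps$ and $M<\kappa_\eps(t)$, then by monotonicity $E(\eps,M)$
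contains an interval of length $\ell_\eps(t)$. Therefore
\[
  \kappa_\eps(t)\le K_0/\ell_\eps(t).
\]
This is the only property of $S_\eps$ used below, and it persists when points
are added.

\smallskip
\emph{Step 2: the field.} Put $M=3K_0/\ell$, $c=1/(12K_0)$ and
$H=[t_0-c\ell,t_0+c\ell]$. The interval $H$ has length $1/(2M)$, and
$\kappa_\eps<M$ on $H$. So every configuration with times in $H$ is
$M$-movable, with $|\beta_i-1|\le\frac12$. The vectors $v_i=\xi_i/\beta_i$
satisfy
\[
  |v_i-v_j|\le2M|x_i-x_j|+4M^2|t_i-t_j|,
\]
and $v_i\in F(p_i)$, where $F(p)$ is the compact convex set
\[
  F(p)=\{v:\ |v|\le2M,\ |dg^l(p)(1,v)|\le2M|g^l(p)|\text{ for all }l\}.
\]
Apply (FS) on $\Omega_\eps\cap(H\times U)$ with the metric
$|x-x'|+M|t-t'|$. We obtain a $4\gamma_dM$-Lipschitz selection $v$ of $F$,
which extends by continuity to $H\times U$.

\smallskip
\emph{Step 3: the flow.} Since $F(p)$ is nonempty, $\partial_tg^l$ is bounded
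on $\Omega_\eps\cap(H\times U)$. For almost every $x$, all but finitely many
points of $H\times\{x\}$ lie in $\Omega_\eps$. By continuity, $g^l$ is
therefore Lipschitz on $H\times U$.

During $H$, a flow line of $v$ moves by at most $1$. So the lines that start
within distance $1$ of $C$ stay in $U$. The flow maps are bi-Lipschitz, so by
Fubini's theorem almost every such line lies in $\Omega_\eps$ at almost every
time. Along such a line $x(\cdot)$ we have $|\frac d{dt}g^l|\le2M|g^l|$, and
hence
\[
  |g^l(t',x(t'))-g^l(t,x(t))|\le(e^{2M|t'-t|}-1)\,|g^l(t,x(t))|.
\]
By continuity this holds for all the lines. For $l=d+1$ it shows that the flow
preserves $C$. For $l\le d$ it gives \eqref{frozen}, with
$V(\tau,x)=\ell\,v(t_0+\ell\tau,x)$.
\end{proof}

\begin{cor}\label{reslip}
Outside $S_\eps$, the function $t\mapsto J_\eps(t,\lambda)x$ is locally
Lipschitz, with derivative at most $K/\ell_\eps(t)$ in norm. The constant does
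not depend on $\lambda$ or $x$.
\end{cor}

\begin{proof}
Let $t,t'$ correspond to $\tau,\tau'\in[-c,c]$ in Lemma \ref{field}. Put
$z=J_\eps(t,\lambda)x$ and $z'=\phi_{\tau',\tau}z$. Then
$\norm{z'-z}\le K|\tau'-\tau|$. Since $\lambda\norm{A_\eps(t,z)}=\norm{x-z}$
is bounded, \eqref{frozen} gives
$\norm{z'+\lambda A_\eps(t',z')-x}\le K|\tau'-\tau|$. By \eqref{accr},
$\norm{J_\eps(t',\lambda)x-z'}\le K|\tau'-\tau|$.
\end{proof}

The next lemma is where the geometry of the norm enters. The pigeonhole
principle on the forms $\pi_i$ is familiar from the proofs of (P). Here we
combine it with a maximum principle.

\begin{lem}\label{curve}
Assume \eqref{poly}. Let $w:[0,\delta]\to X$ be continuous, with image of
diameter at most $D$, and put $\Phi(t,h)=\norm{w(t+h)-w(t)}$. Suppose that,
for some $B\ge0$,
\begin{equation}\label{almost}
  \Phi(t',h)\le\Phi(t,h)+Bh(t'-t+h)
  \qquad(0\le t\le t'\le t'+h\le\delta).
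\end{equation}
Then $\Phi(t,h)\le(10\nu^2D+42B\delta^2)\,h/t$ for $0<t\le t+h\le\delta$.
\end{lem}

\begin{proof}
We may assume $D>0$ and, by scaling, $\delta=1$. Let $0<h\le t$ and
$t+h\le1$. Among the $\nu+1$ times $t-ih/\nu$, $0\le i\le\nu$, there are two,
say $s<s'$, such that one form $\pi$ attains the norms of both $w(s+h)-w(s)$
and $w(s'+h)-w(s')$. Write $s'-s=\theta h$, so that $1/\nu\le\theta\le1$. Then
\begin{align*}
  \Phi(s,h)+\Phi(s',h)&=\pi\big(w(s'+h)-w(s)\big)+\pi\big(w(s+h)-w(s')\big)\\
  &\le\Phi(s,(1+\theta)h)+\Phi(s',(1-\theta)h).
\end{align*}
Applying \eqref{almost} to each of the four terms, we get
\begin{equation}\label{sub}
  \Phi(t,h)\le\tfrac12\sum_\pm\Phi(t-h,(1\pm\theta)h)+6Bh^2 .
\end{equation}

Put $a=2\nu^2$ and $W(t,h)=h/(t+ah)$, with $W(0,0)=0$. Suppose that
$t\ge4ah>0$, and let $b=t+(a-1)h$. Then $4ah\le b\le\frac54$ and
$a\theta^2\ge2$, so
\begin{equation}\label{super}
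\begin{split}
  W(t,h)-\tfrac12\sum_\pm W(t-h,(1\pm\theta)h)
  &=\frac{h^2\big[b(a\theta^2-1)-a(a-1)\theta^2h\big]}
         {(b+h)(b^2-a^2\theta^2h^2)}\\
  &\ge\frac{h^2\,b/2}{2b^3}>\frac{h^2}7 .
\end{split}
\end{equation}

Let $\kappa=5aD+42B$. The function $\Phi-\kappa W$ is upper semicontinuous on
the triangle $\{t,h\ge0,\ t+h\le1\}$. Suppose that its maximum is positive and
is attained at $(t,h)$. Then $h>0$. If $t<4ah$, then $\kappa W>D$, which is
impossible. If $t\ge4ah$, then \eqref{sub} and \eqref{super} show that the
maximum is strictly less than the mean of the values at two points of the
triangle, which is also impossible. Hence $\Phi\le\kappa W\le\kappa h/t$.
\end{proof}

Lemmas \ref{field} and \ref{curve} together control the speed of trajectories.

\begin{lem}\label{speed}
Let $y$ be a trajectory, $t_0\notin S_\eps$ and $\ell=\ell_\eps(t_0)$.
\begin{enumerate}
\item[(i)] If $y$ is defined on $[t_0,t_0+c\ell]$, then
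$\norm{\dot y}\le K(\norm{\dot y(t_0)}+1/\ell)$ on this interval.
\item[(ii)] Under \hyp3, if $y$ is defined on $[0,\infty)$ and $t_0>0$, then
$\norm{\dot y(t_0)}\le K/\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
Use the time $\tau$ of Lemma \ref{field}, so that $\dot y=-\hat A(\tau,y)$.
For $h>0$ put $\tilde y(\tau)=\phi_{\tau+h,\tau}y(\tau)$. The mapping
\[
  (\tau,x)\mapsto\phi_{\tau+h,\tau}x-x
  =\int_0^hV(\tau+r,\phi_{\tau+r,\tau}x)\,dr
\]
is $Kh$-Lipschitz. With \eqref{frozen}, this gives
$\norm{\dot{\tilde y}+\hat A(\tau+h,\tilde y)}\le Kh(1+\norm{\dot y})$. Put
$e(\tau,h)=\norm{y(\tau+h)-\tilde y(\tau)}$. By Lemma \ref{shadow},
\begin{equation}\label{shift}
  e(\tau',h)\le e(\tau,h)+Kh\int_\tau^{\tau'}(1+\norm{\dot y})
  \qquad(\tau\le\tau').
\end{equation}
As $h\downarrow0$, $e(\tau,h)/h$ tends to
$\norm{\dot y(\tau)-V(\tau,y(\tau))}$. Since $V$ is bounded, Gronwall's
inequality gives (i).

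In (ii), $y$ is defined on $[-c,c]$ because $0\in S_\eps$. Put
$w(\tau)=y(\tau)-\int_0^\tau V(r,y(r))\,dr$. Take an interval
$[\tau_1-\delta,\tau_1]\subset[-c,c]$, and let $\Lambda$ be the maximum of
$\norm{\dot y}$ on it. Since $V$ is Lipschitz, on this interval
$\norm{w(\tau+h)-w(\tau)}$ differs from $e(\tau,h)$ by at most
$K(1+\Lambda)h^2$. By \eqref{shift}, Lemma \ref{curve} applies to $w$ with
$D=K$ and $B=K(1+\Lambda)$. Letting $h\to0$ at the right end of the interval,
and using $\delta\le1$, we find a constant $K_1\ge1$ such that
\[
  \norm{\dot y(\tau_1)}\le K_1/\delta+K_1\delta\Lambda .
\]
Let $\mu$ be the maximum of $(\tau+c)\norm{\dot y(\tau)}$ on $[-c,c]$. We may
assume $\mu>0$. Choose $\tau_1$ where it is attained, and
$\delta=(\tau_1+c)/(4K_1)$. Then $\Lambda\le2\mu/(\tau_1+c)$, so
$\mu\le4K_1^2+\mu/2$. Hence $\norm{\dot y(0)}\le8K_1^2/c$, which is (ii) in
the original time.
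\end{proof}

We next show that in a frame the limit of the resolvents determines the limit
of the motion. For autonomous equations this is the nonlinear Trotter--Kato
theorem of Brezis and Pazy \cite{bp}.

\begin{lem}\label{frames}
Consider a frame with limit $R$ and an interval $I'\subset I$. Let $\xi_j$ be
orbits or trajectories for $\eps_j$, written as functions of $\tau\in I'$.
\begin{enumerate}
\item[(i)] If $u$ is an $R$-curve on $I'$, then
$E(\tau)=\limsup_j\norm{\xi_j(\tau)-u(\tau)}$ is nonincreasing. If
$E(\tau_0)=0$, then $\xi_j\to u$ uniformly on each
$[\tau_0,\tau_1]\subset I'$.
\item[(ii)] The distance between two $R$-curves on $I'$ is nonincreasing.
\item[(iii)] If the $\xi_j$ are trajectories whose derivatives in $\tau$ are
locally bounded, uniformly for large $j$, then a subsequence converges locally
uniformly to an $R$-curve.
\end{enumerate}
\end{lem}

\begin{proof}
We may work on a compact interval $I'$, using a diagonal subsequence for
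(iii). Put $A_j(\tau,x)=r_jA_{\eps_j}(t_j(\tau),x)$ and
$R_j(\tau,h)=J_{\eps_j}(t_j(\tau),r_jh)$. By Corollary \ref{reslip} there is a
constant $K$, now fixed, such that $R_j(\tau,h)x$ is $K$-Lipschitz in
$\tau\in I'$ for large $j$. We shall apply Lemma \ref{shadow} to curves $z_j$
from a tame family on which $A_j$ is uniformly bounded. Since
$r_j\to\infty$, its last two terms then tend to zero.

Let $[\tau,\tau+h_0]\subset I'$, and let $p\in C$ satisfy
\begin{equation}\label{domain}
  \norm{R(\tau,h)p-p}\le Lh\qquad\text{for all }h>0 .
\end{equation}
We prove two estimates for $0<h\le h_0$. First take $z_j(r)=R_j(r,h)p$ for
$r\in[\tau,\tau+h]$. Then $\norm{\dot z_j}\le K$,
$\norm{z_j-p}\le(K+L)h+o(1)$ and $A_j(r,z_j)=(p-z_j)/h$. Lemma \ref{shadow}
gives
\begin{equation}\label{crude}
  \limsup_j\sup_{\tau\le r\le\tau+h}
  \big(\norm{\xi_j(r)-p}-\norm{\xi_j(\tau)-p}\big)\le4(K+L)h .
\end{equation}

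Next take $z_j(h)=R_j(\tau+h,h)p$, so that
$A_j(\tau+h,z_j(h))=(p-z_j(h))/h$. By \eqref{res}, $z_j$ is locally Lipschitz
and
\[
  \norm{z_j'(h)}\le K+\norm{z_j(h)-p}/h .
\]
So $z_j$ converges locally uniformly on $(0,h_0]$ to $z(h)=R(\tau+h,h)p$, and
$\norm{z(h)-p}\le(K+L)h$. On each interval $[h_1,h_0]$ with $h_1>0$ we have
$\norm{z_j'}\le2K+L+1$ for large $j$. By (T4), the variation of $z_j'$ there
is bounded by a constant independent of $j$ and $h_1$. By Helly's theorem,
$z_j'\to z'$ in $L^1(h_1,h_0)$, and $z'$ has a representative of bounded
variation on all of $(0,h_0)$. Thus $z'(r)$ and $(z(r)-p)/r$ have a common
limit as $r\downarrow0$. Use \eqref{crude} on $[\tau,\tau+h_1]$ and Lemma
\ref{shadow} on $[\tau+h_1,\tau+h]$, and let $h_1\to0$. We obtain
\begin{equation}\label{fine}
\begin{split}
  \limsup_j\big(&\norm{\xi_j(\tau+h)-R(\tau+h,h)p}-\norm{\xi_j(\tau)-p}\big)\\
  &\le\int_0^h\Big\Vert z'(r)-\frac{z(r)-p}r\Big\Vert\,dr=o(h).
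\end{split}
\end{equation}

(i) Let $u$ be $L'$-Lipschitz. By \eqref{curveeq},
$\norm{R(\tau,h)u(\tau)-u(\tau)}\le(K+L')h+o(h)$. By \eqref{mono}, the point
$p=u(\tau)$ then satisfies \eqref{domain} with $L=K+L'$. By \eqref{crude},
$E(\tau)-K'\tau$ is nonincreasing for some $K'$. So $E$ is differentiable
almost everywhere and $E(b)-E(a)\le\int_a^bE'$ for $a<b$. By \eqref{fine} and
\eqref{curveeq}, $E'\le0$ almost everywhere. Uniform convergence follows from
\eqref{crude} applied on a fine partition.

(ii) By (i), the trajectories started at $u_2(\tau_0)$ at time $\tau_0$
converge to $u_2$. Apply (i) to these trajectories and to $u_1$.

(iii) By Ascoli's theorem, a subsequence converges to a Lipschitz function
$u$. By \eqref{res},
$\norm{R_j(\tau,h)\xi_j(\tau)-\xi_j(\tau)}\le h\norm{\dot\xi_j(\tau)}$, so
$p=u(\tau)$ satisfies \eqref{domain}. Then \eqref{fine} along the subsequence
is \eqref{curveeq}.
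\end{proof}

For a polyhedral norm, a scale invariant limit leaves no room for motion.

\begin{lem}\label{liouville}
Assume \hyp3. Consider a frame with $I=(0,b)$, where $0<b\le\infty$, or with
$I=(-\infty,0)$. If its limit has the form $R(\tau,h)=G(h/|\tau|)$, then every
$R$-curve on $I$ is a constant $q$ with $G(1)q=q$.
\end{lem}

\begin{proof}
Since $R(\lambda\tau,\lambda h)=R(\tau,h)$, the function $u(\lambda\,\cdot)$
is an $R$-curve on $I\cap\lambda^{-1}I$ for each $\lambda>0$. Put
$w(r)=u(e^r)$ or $w(r)=u(-e^{-r})$, according to the case. By Lemma
\ref{frames}(ii), $\norm{w(r+h)-w(r)}$ is nonincreasing in $r$. The function
$w$ is bounded and its domain is unbounded to the left. Lemma \ref{curve} with
$B=0$, on longer and longer intervals, shows that $w$ is a constant $q$. Now
\eqref{curveeq} gives $G(h)q=q+o(h)$, and \eqref{mono} gives $G(1)q=q$.
\end{proof}

The last lemma shows that, near a singular time, the limits are scale
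invariant except at finitely many scales.

\begin{lem}\label{scales}
Let $\sigma(\eps)<\sigma'(\eps)$ be tame with $\sigma'-\sigma\to\infty$, and
let $t(r)$ be either $\sigma+r$ or $\sigma'-r$. There are tame functions
$1=\rho_0,\dots,\rho_m=\sigma'-\sigma$ of $\eps$ with
$\rho_i/\rho_{i-1}\to\infty$, constants $\gamma,M_0,K>0$, and nonexpansive
mappings $G_i(h):C\to C$, such that
\[
  \min(h,1/h)\,\norm{J_\eps(t(r),rh)x-G_i(h)x}
  \le K\big((\rho_{i-1}/r)^\gamma+(r/\rho_i)^\gamma\big)
\]
for all small $\eps$, all $h>0$, $x\in C$ and
$M_0\rho_{i-1}\le r\le\rho_i/M_0$.
\end{lem}

\begin{proof}
Let $\Gamma_\eps(r)$ be the function
$(h,x)\mapsto\min(h,1/h)J_\eps(t(r),rh)x$. By \eqref{res}, these functions are
equicontinuous. They are also uniformly bounded, and uniformly small as $h$
tends to $0$ or $\infty$. With $|\cdot|_\infty$ the supremum of the Euclidean
norm, the function
\[
  \omega(\eps,r)=\sup_{r/2\le r'\le r}|\Gamma_\eps(r')-\Gamma_\eps(r)|_\infty
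\]
is tame and bounded. Apply (T3) to it with parameter $\eps$. By (T2), each
nonzero centre or finite end of an interval is of exact order $\eps^{-a}$ for
some $a\in\mathbb Q$, and $\sigma'-\sigma$ is of exact order $\eps^{-b}$ with
$b>0$. Let $a_1<\dots<a_{m-1}$ be the exponents $a$ in $(0,b)$, and put
$\rho_i=\eps^{-a_i}$ for $0<i<m$.

Fix $i$. If $M_0$ is large and $\eps$ is small, the range
$M_0\rho_{i-1}\le r\le\rho_i/M_0$ lies in one interval of (T3). Throughout
this range, its centre satisfies either $|\theta|\le r/2$ or $|\theta|\ge2r$.
So on this range $\omega$ either vanishes or lies between two positive
multiples of a monomial $\eps^\alpha r^\beta$.

The case $\alpha=\beta=0$ cannot occur. Indeed, suppose that
$\omega\ge\eta>0$ on the range. By equicontinuity there is a finite set of
pairs $(h,x)$, independent of $\eps$, such that on each dyadic interval of the
range one of the functions $r\mapsto\Gamma_\eps(r)(h,x)$ oscillates by at
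least $\eta/2$. The number of these intervals tends to infinity, which
contradicts (T4).

Since $\omega$ is bounded at the ends of the range, it is at most
$K(r/\rho_i)^\beta$ if $\beta>0$, and at most $K(\rho_{i-1}/r)^{|\beta|}$ if
$\beta<0$. If $\beta=0$, it is at most $K\eps^\alpha$ with $\alpha>0$. Put
$\delta(r)=(\rho_{i-1}/r)^\gamma+(r/\rho_i)^\gamma$. Then
$\delta(r)\ge(\rho_{i-1}/\rho_i)^{\gamma/2}$, which dominates any given
positive power of $\eps$ when $\gamma$ is small. So for small $\gamma$ we have
$\omega\le K\delta(r)$ in all cases. Summing over dyadic intervals between $r$
and $r_*=(\rho_{i-1}\rho_i)^{1/2}$ gives
\[
  |\Gamma_\eps(r)-\Gamma_\eps(r_*)|_\infty\le K\delta(r).
\]
By (T2), $G_i(h)x=\lim_{\eps\to0}J_\eps(t(r_*),r_*h)x$ exists. By
equicontinuity, $\Gamma_\eps(r_*)$ converges uniformly. Its uniform distance
to the limit is a tame function of $\eps$, so by (T2) it is bounded by a
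positive power of $\eps$. After decreasing $\gamma$, it is at most
$K\delta(r)$.
\end{proof}

\end{document}
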